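\documentclass[12pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbf{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\yes}{{\tt McCulloch-Pitts}}
\newcommand{\no}{{\tt not McCulloch-Pitts}}
\newenvironment{pf}[1]{\par\bigskip\noindent{\itshape Proof of #1. }}{\hfill$\Box$\par\medskip}
\begin{document}

\begin{center}
{\bf\Large A few samples give away\\\rule{0pt}{20pt} a McCulloch-Pitts brain}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\bf Abstract}
\end{center}
{\small Chv\'atal, Goldsmith, and Yang proved that $(2+\varepsilon)n$ random
input-output pairs suffice to tell a McCulloch-Pitts system of $n$ neurons from
a random function. We show that, when errors of both kinds are allowed, the
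number of pairs need not grow with $n$. From $m$ pairs, a polynomial-time
algorithm achieves error $2\exp(-c\min\{m^{3/2},n\})$. With no limit on time,
the error drops to $2\exp(-c\min\{m^2,n\})$, and the exponent $m^2$ is optimal.
Two pairs already yield a constant advantage.}
\vspace{0.5cm}

The electrical activity of a healthy brain looks erratic. This observation led
Chv\'atal and Goldsmith~\cite{CG} to ask how much apparent randomness can be
produced by the neural model of McCulloch and Pitts~\cite{MP}. We first recall
the model.

A function $f:\{0,1\}^n\to\{0,1\}$ is a {\em linear threshold function\/} if
there are reals $w_1,\ldots,w_n,\theta$ such that $f(x)=1$ exactly when
$\sum_j w_jx_j\ge\theta$. A {\em McCulloch-Pitts dynamical system\/} is a map
$\Phi:\{0,1\}^n\to\{0,1\}^n$ each of whose $n$ coordinates is such a function.
No bound is placed on the weights.

One measure of apparent randomness comes from cryptography: a randomly chosen
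function is {\em weakly pseudorandom\/}~\cite{NR} if efficient algorithms cannot
tell its values at random points from random strings. Accordingly, consider an
algorithm that reads $m$ {\em samples\/} $(x^1,y^1),\ldots,(x^m,y^m)$, each a
pair of $n$-bit vectors, and answers either \yes\ or \no. We say that it has
{\em error at most $p$\/} if, when $x^1,\ldots,x^m$ are independent and uniform,
\begin{itemize}
\item[(i)] for every McCulloch-Pitts dynamical system $\Phi$, it answers \yes\
with probability at least $1-p$ when $y^i=\Phi(x^i)$ for all $i$, and
\item[(ii)] it answers \no\ with probability at least $1-p$ when
$y^1,\ldots,y^m$ are uniform and independent of each other and of the inputs.
\end{itemize}
Chv\'atal, Goldsmith, and Yang~\cite{CGY} gave a polynomial-time algorithm with
error $e^{-\Omega(n)}$ for $m\ge(2+\varepsilon)n$. It tests linear separability,
and so it never errs in case (i). They also pointed out that this test needs
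about $2n$ samples even when it is applied to all $n$ neurons. A different test
needs far fewer.

\begin{thm}\label{t.poly}
There are a constant $c>0$ and a polynomial-time deterministic algorithm that,
for all $m$ and $n$, has error at most $2\exp(-c\min\{m^{3/2},n\})$.
\end{thm}

Thus a number of samples independent of $n$ brings the error below $1\%$ for all
large $n$, and $n^{2/3}$ samples bring it to the level $e^{-\Omega(n)}$
of~\cite{CGY}. When running time is disregarded, we can find the right order of
magnitude at every level of error in between.

\begin{thm}\label{t.opt}
There are a constant $c>0$ and a deterministic algorithm that, for all $m$ and
$n$, has error at most $2\exp(-c\min\{m^2,n\})$; it runs in polynomial time when
$4^m\le n$. Conversely, if $8m^2\le n$, then no algorithm, deterministic or
randomized, has error less than $e^{-m^2}/8$.
\end{thm}

In particular, for $3\le t\le cn/2$, error $e^{-t}$ takes $\Theta(\sqrt t\,)$
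samples. Negligible error, that is $n^{-\omega(1)}$, is attainable in polynomial
time if and only if $m=\omega(\sqrt{\log n}\,)$.

A single sample reveals nothing, since $\Phi$ may be a random constant map. Weak
pseudorandomness fails at the second sample.

\begin{thm}\label{t.two}
There are a constant $c>0$ and a polynomial-time randomized algorithm reading
two samples such that, for every $n$ and every $\Phi$, its probability of
answering \yes\ in case {\rm(i)} exceeds that in case {\rm(ii)} by at least $c$.
\end{thm}

Some notation is needed. Unnumbered letters $c$ and $C$ stand for positive
absolute constants that may change from one occurrence to the next. We write
$|v|$ and $|v|_1$ for the Euclidean and $\ell_1$ norms of a vector, $\|A\|$ and
$\|A\|_F$ for the operator and Frobenius norms of a matrix, and
$\ip AB=\sum A_{ij}B_{ij}$. For $K>0$, put
\[
[a]_K=\max\{-K,\min\{a,K\}\},\qquad \sigma_K(a)=a-[a]_K ,
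\]
and note that $|\sigma_K(a)|\le a^2/(4K)$ and $|\sigma_K(a)|\le a^4/K^3$. These
functions and the function $\sign$ act on vectors and matrices entry by entry. A
probability distribution $\mu$ on a finite set $\Omega$ is {\em $L$-flat\/} if
$\mu(z)\le e^L/|\Omega|$ for all $z$.

We encode bits as $\pm1$, prefix each $x^i$ with a coordinate equal to $1$, and
set $N=n+1$. Now $\Phi(x)=\sign(Wx)$ for an $n\times N$ matrix $W$. After
lowering the thresholds slightly and then perturbing all entries, we may assume
that $W$ is {\em generic\/}: its rows are linearly independent, and $Wx$ has no
zero coordinate for any $x\in\{\pm1\}^N$. None of our tests will be affected
when a sample $(x^i,y^i)$ is replaced by $(-x^i,-y^i)$. We may therefore
multiply the samples by independent random signs and assume that each $x^i$ is
uniform in $\{\pm1\}^N$, with $y^i=\sign(Wx^i)$ in case (i) and with $y^i$
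uniform in $\{\pm1\}^n$ and independent of $x^i$ in case (ii).

The test asks whether similar inputs have similar outputs. Given a parameter
$\eta\in(0,1]$ and two samples $z=(x,y)$ and $z'=(x',y')$, put
\[
K=\eta^{-7},\qquad g=\frac{\ip x{x'}}{\sqrt n},\qquad h=\frac{\ip y{y'}}{\sqrt n},
\qquad \psi(z,z')=[g]_K[h]_K+K\cdot{\bf 1}_{|h|>K}.
\]
The function $\psi$ is symmetric and $|\psi|\le 2K^2$. We shall average it over
all pairs of samples.

The analysis rests on three propositions. The first says that if such an average
is small with non-negligible probability, then some flat distribution is to
blame.

\begin{lem}\label{l.pin}
Let $\Omega$ be a finite set, let $\psi:\Omega^2\to[-\Lambda,\Lambda]$ be any
symmetric function, let $0<\varepsilon\le1/2$, and let
$5/\varepsilon^2\le L\le m/3$. Let $\mathcal B\subseteq\Omega^m$ be closed under
permutations of coordinates, with
$|\mathcal B|\ge e^{-\varepsilon^2Lm/5}|\Omega|^m$, and suppose that
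$\binom m2^{-1}\sum_{i<j}\psi(z^i,z^j)\le\tau$ for all
$(z^1,\ldots,z^m)\in\mathcal B$. Then there is an $L$-flat distribution $\mu$ on
$\Omega$ such that $\E_{\mu\times\mu}\psi\le\tau+7\varepsilon\Lambda$ and
\begin{equation}\label{e.inherit}
\E_\mu\varphi\le4\max_{\mathcal B}\frac1m\sum_{i=1}^m\varphi(z^i)
\quad\text{for every }\varphi:\Omega\to[0,\infty).
\end{equation}
\end{lem}

The second says that, at nearly every input, the output of a McCulloch-Pitts
system is correlated either with a linear map of small norm or with a linear map
of small rank.

\begin{lem}\label{l.split}
There is a rational constant $\alpha\in(0,1]$ with the following property. For
every generic $W$ and every integer $d$ with $1\le d<n$, there are $n\times N$
matrices $U,V$ such that
\[
\|U\|_F^2\le2n,\qquad\|U\|^2\le n/d,\qquad\operatorname{rank}V\le2d,
\]
and all but a fraction $Ce^{-\alpha d}$ of the points $x\in\{\pm1\}^N$ satisfy
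at least one of
\begin{itemize}
\item[{\rm(A)}] $\ip y{Ux}\ge\alpha n$,
\item[{\rm(B)}] $\ip y{[Vx]_1}\ge\alpha n$ and $|\Pi y|^2\ge\alpha n/d$.
\end{itemize}
Here $y=\sign(Wx)$ and $\Pi$ is the orthogonal projection onto the column space
of $V$.
\end{lem}

The third says that $\psi$ detects linear correlation between $x$ and $y$. For
the unbounded product $gh$ this would be an identity; the point is that
truncation at a level independent of $n$ does no harm.

\begin{lem}\label{l.trunc}
There is a constant $C_1$ such that the following hold whenever
$1\le L\le\sqrt n$. In both parts, $\E\psi$ refers to two independent copies of
$(x,y)$.
\begin{itemize}
\item[{\rm(a)}] If $(x,y)$ has an $L$-flat distribution on
$\{\pm1\}^N\times\{\pm1\}^n$, then $\E\psi\le C_1(\eta+L^2/n)$.
\item[{\rm(b)}] Let $x$ have an $L$-flat distribution $\mu$ on $\{\pm1\}^N$, let
$y\in\{\pm1\}^n$ be a function of $x$, and put $M=\E\,yx^T$ and
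$\Sigma=\E\,yy^T$. If $L\|\Sigma\|\le n$, then
\[
\E\psi\ge\frac{\|M\|_F^2}n-C_1\eta
-C_1\eta^{-9}\left(\frac L{\sqrt n}+\frac{L\|\Sigma\|}n\right).
\]
When $\mu$ is uniform, the last term may be omitted.
\end{itemize}
\end{lem}

The proof of Lemma~\ref{l.pin} is an instance of the conditioning argument known
as correlation rounding~\cite{RT}, which has been used for mean-field
approximations~\cite{JKR} and finite de Finetti theorems~\cite{BGK}. The proof
of Lemma~\ref{l.split} begins with a regularized version of the normalization of
Barthe~\cite{Bar} and Forster~\cite{For}; the quantities that it equalizes are
the ridge leverage scores of~\cite{AM}.

We use three standard tools. The first is Talagrand's
inequality~\cite{Tal,Ver}: if $f$ is convex and $\lambda$-Lipschitz on
$\mathbf R^N$ and $x$ is uniform in $\{\pm1\}^N$, then
\begin{equation}\label{e.tal}
\Pr(|f(x)-\E f(x)|\ge t\lambda)\le2e^{-ct^2}.
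\end{equation}
Under an $L$-flat distribution $\mu$, the same event has probability at most
$2e^{L-ct^2}$. Integrating, we get for $L\ge1$ and nonnegative $f$
\begin{equation}\label{e.flat}
\|f\|_{L^2(\mu)}\le\E_{\rm unif}f+C\lambda\sqrt L .
\end{equation}
The second is the Sudakov-Fernique inequality~\cite{Ver}: if maps $F,G$ from a
finite set to Euclidean spaces satisfy $|F(v)-F(v')|\le|G(v)-G(v')|$ for all
$v,v'$, then $\E\max_v\ip\zeta{F(v)}\le\E\max_v\ip{\zeta'}{G(v)}$ for standard
Gaussian vectors $\zeta,\zeta'$. The third is hypercontractivity~\cite{OD}: a
polynomial $f$ of degree $k$ on a uniform cube satisfies
$\|f\|_q\le(q-1)^{k/2}\|f\|_2$ for $q\ge2$.

\begin{pf}{Lemma~\ref{l.pin}}
Put $D=\varepsilon^2L/5$, so that $D\ge1$ and $12D/m\le\varepsilon^2$. Let
$(z^1,\ldots,z^m)$ be uniform in $\mathcal B$ and, with $H$ denoting entropy, let
\[
d_t=\ln|\Omega|-H(z^{t+1}\mid z^1,\ldots,z^t)\qquad(0\le t<m).
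\]
These numbers are nonnegative, they are nondecreasing by exchangeability, and
their sum is at most $Dm$. Hence $d_{\lfloor m/2\rfloor}\le2D$, and some
$t<\lfloor m/2\rfloor$ has $d_{t+1}-d_t\le6D/m$. By exchangeability again,
$d_{t+1}-d_t$ is the mutual information between $z^{t+1}$ and $z^{t+2}$ given
$\omega=(z^1,\ldots,z^t)$.

Let $\nu_\omega$ be the conditional distribution of $z^{t+1}$ given $\omega$,
let $k(\omega)$ be its relative entropy with respect to the uniform
distribution, and let $u(\omega)=\E_{\nu_\omega\times\nu_\omega}\psi$. Then
$\E k=d_t\le2D$. Since $\E\psi(z^{t+1},z^{t+2})\le\tau$, the inequalities of
Pinsker and Jensen give
\[
\E u\le\tau+\Lambda\sqrt{12D/m}\le\tau+\varepsilon\Lambda .
\]
Fix an $\omega$ with
$u(\omega)+\varepsilon\Lambda k(\omega)/D\le\E u+2\varepsilon\Lambda$, and write
$\nu=\nu_\omega$. Then $u(\omega)\le\tau+3\varepsilon\Lambda$ and, as
$|u|\le\Lambda$, also $k(\omega)\le3D/\varepsilon$.

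The positive part of $\ln(\nu(z)|\Omega|)$ has $\nu$-mean at most
$k(\omega)+1/e\le4D/\varepsilon$. Therefore the set where
$\nu(z)|\Omega|>e^{4D/\varepsilon^2}$ has $\nu$-measure at most $\varepsilon$.
Let $\mu$ be $\nu$ conditioned on the complement of this set. Then $\mu\le2\nu$,
and $\mu$ is $L$-flat because $2e^{4D/\varepsilon^2}\le e^L$. The $\ell_1$
distance between $\mu\times\mu$ and $\nu\times\nu$ is at most $4\varepsilon$,
and so $\E_{\mu\times\mu}\psi\le\tau+7\varepsilon\Lambda$. Finally,
$\E_\nu\varphi$ is the conditional expectation of
$(m-t)^{-1}\sum_{i>t}\varphi(z^i)$ given $\omega$. Since $m-t\ge m/2$ and
$\mu\le2\nu$, this yields \eqref{e.inherit}.
\end{pf}

\begin{pf}{Lemma~\ref{l.split}}
Put $\kappa=n/d>1$ and let $w_1,\ldots,w_n$ be the rows of $W$, written as
column vectors. Multiplying them by positive numbers does not change $y$. To
choose these numbers, minimize
\[
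\textstyle\ln\det\left(I+\sum_je^{t_j}w_jw_j^T\right)-\kappa^{-1}\sum_jt_j
\]
over $t\in\mathbf R^n$. The determinant equals
$\sum_Jc_J\exp(\sum_{j\in J}t_j)$, where $J$ ranges over all subsets of
$\{1,\ldots,n\}$ and $c_J>0$ is the Gram determinant of $(w_j)_{j\in J}$. So the
function is bounded below by $\sum_j(\max\{t_j,0\}-t_j/\kappa)$ plus a constant,
and its minimum is attained. There its gradient vanishes:
\[
\textstyle e^{t_j}w_j^T\left(I+\sum_le^{t_l}w_lw_l^T\right)^{-1}w_j=1/\kappa
\qquad(1\le j\le n).
\]
Replace each $w_j$ by $(\kappa e^{t_j})^{1/2}w_j$. Now all diagonal entries of
\[
\Gamma=W(I+W^TW/\kappa)^{-1}W^T
\]
equal $1$. This matrix arises from $WW^T$ by replacing each eigenvalue $\lambda$
with $\kappa\lambda/(\kappa+\lambda)$. Hence $\Gamma\preceq WW^T$ and
$\|\Gamma\|_F^2\le\kappa\operatorname{tr}\Gamma=n^2/d$.

Let $\Pi$ project onto the eigenvectors of $WW^T$ with eigenvalues above
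$\kappa$, and put $U=(I-\Pi)W$. Then $\|U\|^2\le\kappa$, and comparison of
eigenvalues shows that $UU^T\preceq2\Gamma$ and $\Pi\preceq(2/\kappa)\Gamma$. It
follows that each row of $U$ has squared length at most $2$, that
$\Pi_{jj}\le2/\kappa$ for all $j$, and that $\operatorname{rank}\Pi\le2d$. The
matrix $V$ will be a positive multiple of $\Pi W$, whose column space is the
range of $\Pi$.

We discard two sets of points. For a constant $\beta\le1/17$ to be fixed
shortly, let $J(x)=\{j:|\ip{w_j}x|<\beta\}$, and call $x$ {\em degenerate\/} if
$|J(x)|>(1-\beta)n$. Choose indices $j_1,\ldots,j_d$ independently and
uniformly, and call this sequence {\em good\/} if
$\sum_{s\ne t}\Gamma_{j_sj_t}^2\le8d$. When $x$ is degenerate, all $d$ indices
lie in $J(x)$ with probability at least $(1-\beta)^d$. Conditionally on this
event, the sum has mean at most $d^2\|\Gamma\|_F^2/(n/2)^2\le4d$, and so the
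sequence is good with probability at least $1/2$.

On the other hand, fix a good sequence. The $d\times d$ matrix
$\Gamma'=(\Gamma_{j_sj_t})$ has trace $d$ and $\|\Gamma'\|_F^2\le9d$. Its
eigenvalues that are at least $1/2$ sum to at least $d/2$, and so, by the
Cauchy-Schwarz inequality, there are at least $d/36$ of them. The matrix $W'$
with rows $w_{j_1},\ldots,w_{j_d}$ satisfies $W'W'^T\succeq\Gamma'$. Hence there
is an orthogonal projection $Q$ of rank $\rho\ge d/36$ with
$|W'x|^2\ge|Qx|^2/2$ for all $x$. If all $d$ indices lie in $J(x)$, then
$|Qx|^2\le2\beta^2d\le\rho/4$. For uniform $x$, we have $\E|Qx|^2=\rho$, and so
\eqref{e.tal} gives first $\E|Qx|\ge\sqrt\rho-C$ and then
$\Pr(|Qx|^2\le\rho/4)\le Ce^{-c_0d}$, with $C$ and $c_0>0$ independent of
$\beta$. Averaging over both $x$ and the sequence, we conclude that
\[
\tfrac12(1-\beta)^d\Pr(x\text{ is degenerate})\le Ce^{-c_0d}.
\]
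Fix $\beta$ so that $1-\beta\ge e^{-c_0/2}$. Then degenerate points form a
fraction at most $Ce^{-cd}$ of the cube.

Next, put $R=8/\beta^2$. The function $f(x)=|\sigma_R(Ux)|$ is the distance from
$Ux$ to $[-R,R]^n$, and so it is convex and $\sqrt\kappa$-Lipschitz. Each
coordinate of $Ux$ has fourth moment at most $12$, whence
$\E f^2\le12n/(16R^2)\le n/R^2$. By \eqref{e.tal}, all but a fraction $2e^{-cd}$
of the points have $f(x)\le2\sqrt n/R$ and therefore
\begin{equation}\label{e.tail}
|\sigma_R(Ux)|_1\le\beta^2n/4 .
\end{equation}

Consider an $x$ that satisfies \eqref{e.tail} and is not degenerate. Write
$a=\Pi Wx$, $b=Ux$, and $\xi=a+b=Wx$; then
$\sum_j\min\{|\xi_j|,1\}\ge\beta^2n$. If $\ip yb\ge\beta^2n/2$, then (A) holds
for small $\alpha$. Assume that $\ip yb<\beta^2n/2$. For every $j$,
\[
y_j\left([a_j]_{R+1}+b_j\right)\ge\min\{|\xi_j|,1\}-|\sigma_R(b_j)| .
\]
To see this, we may assume by symmetry that $y_j=1$. If $a_j\le R+1$, then the
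left side is at least $\xi_j$; otherwise it is $R+1+b_j\ge1-|\sigma_R(b_j)|$.
Summing over $j$, we get $\ip y{[a]_{R+1}}\ge\beta^2n/4$. With $V=\Pi W/(R+1)$
and $\alpha$ small, this is the first half of (B).

For the second half, observe that $\ip ya=|\xi|_1-\ip yb\ge|\xi|_1/2>0$ and that
$|a|_1\le|\xi|_1+(R+1)n\le C|\xi|_1$. Since $a=\Pi a$, we have
$|a_j|\le\Pi_{jj}^{1/2}|a|\le\sqrt{2/\kappa}\,|a|$ for all $j$, and so
$|a|\le\sqrt{2/\kappa}\,|a|_1$. Consequently
\[
|\Pi y|\,|a|\ge\ip ya\ge c|a|_1\ge c\sqrt\kappa\,|a| ,
\]
which gives $|\Pi y|^2\ge\alpha n/d$ for small $\alpha$.
\end{pf}

\begin{pf}{Lemma~\ref{l.trunc}}
Let $\nu$ be an $L$-flat distribution on a cube, let $\chi_S$ denote the product
of the coordinates in $S$, and put $m_k=\sum_{|S|=k}(\E_\nu\chi_S)^2$. Applying
hypercontractivity with $q=2L$ to $f=\sum_{|S|=k}(\E_\nu\chi_S)\chi_S$, we get
\[
m_k=\E_\nu f\le e^{L/q}\|f\|_q\le e^{1/2}(2L)^{k/2}m_k^{1/2},
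\]
and so $m_k\le e(2L)^k$. Since $L^2\le n$, in both parts of the lemma we have
\[
\E g^4=\frac1{n^2}\sum_{a,b,s,t}(\E\,x_ax_bx_sx_t)^2
\le\frac{3N^2+12Nm_2+24m_4}{n^2}\le C .
\]

In part (a), the same computation gives $\E h^4\le C$, and
$\E gh=n^{-1}\sum_{a,j}(\E\,x_ay_j)^2\le m_2/n\le CL^2/n$. Moreover,
$|gh-[g]_K[h]_K|\le(g^2|h|+|g|h^2)/(4K)$ has mean at most $C/K$, and
$K\Pr(|h|>K)\le C/K^3$. This proves (a).

To prove (b), we first set aside the directions in which $\mu$ has heavy tails.
Let $u_1,\ldots,u_r$ be a maximal orthonormal family of vectors $u$ such that
\begin{equation}\label{e.heavy}
\|\sigma_{1/\eta}(\ip ux)\|_{L^2(\mu)}>\eta ,
\end{equation}
and let $P$ be the orthogonal projection onto its span. Under the uniform
distribution, the norm in \eqref{e.heavy} is at most $\sqrt3\,\eta/4\le\eta/2$
for every unit vector $u$; in particular, $P=0$ when $\mu$ is uniform. In
general, apply \eqref{e.flat} to the distance from $(\ip{u_s}x)_{s\le r}$ to
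$[-1/\eta,1/\eta]^r$. This gives $\eta\sqrt r\le\eta\sqrt r/2+C\sqrt L$, and so
$r\le CL/\eta^2$. Another application of \eqref{e.flat} gives
$\E|Px|^2\le CL/\eta^2$.

Write $g=g_0+g_1$ with $g_0=\ip{Px}{Px'}/\sqrt n$, and put $p=\Pr(|h|>K)$. Since
$K\,\E|\sigma_K(g)|\le\E g^4/K^2\le C\eta$, we have
\begin{equation}\label{e.dec}
\E\psi\ge\E g_1h-K\,\E|g_0|-\E g_1\sigma_K(h)+Kp-C\eta .
\end{equation}
Here $\E|g_0|\le\E|Px|^2/\sqrt n$ and $\E g_1h=(\|M\|_F^2-\|MP\|_F^2)/n$, and
the Cauchy-Schwarz inequality gives
\[
\|MP\|_F^2=\sum_s\left|\E\ip{u_s}xy\right|^2\le\|\Sigma\|\,\E|Px|^2 .
\]
These estimates account for the last term in (b), and they cost nothing when
$P=0$. It remains to prove that
\begin{equation}\label{e.rare}
\E g_1\sigma_K(h)\le Kp+C\eta .
\end{equation}

Let $T_1=\{\pm1\}^n\cup\{0\}$, and let $T_0$ consist of all $v\in T_1$ with
$\Pr(|\ip v{y'}|>K\sqrt n)\le\eta^4/2$. For $v\in T_1$, define
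\[
F(v)=(I-P)\,\E\left[\sigma_K\left(\ip v{y'}/\sqrt n\right)x'\right].
\]
Then $\E g_1\sigma_K(h)=\E\ip x{F(y)}/\sqrt n$. No unit vector $u$ with $Pu=0$
satisfies \eqref{e.heavy}. So, for every such $u$ and every function $\varphi$
that vanishes outside a set $S$,
\[
|\E\ip u{x'}\varphi(x')|\le
\left(\eta^{-1}\mu(S)^{1/2}+\eta\right)\|\varphi\|_{L^2(\mu)} .
\]
Take $\varphi=\sigma_K(\ip v{y'}/\sqrt n)-\sigma_K(\ip{v'}{y'}/\sqrt n)$. Its
norm is at most $|\Sigma^{1/2}(v-v')|/\sqrt n$, because $\sigma_K$ is
$1$-Lipschitz; when $v,v'\in T_0$, its support has measure at most $\eta^4$.
With $\lambda_0=2\eta$ and $\lambda_1=2/\eta$, we obtain for $k=0,1$
\begin{equation}\label{e.lip}
|F(v)-F(v')|\le\lambda_k|\Sigma^{1/2}(v-v')|/\sqrt n\qquad(v,v'\in T_k).
\end{equation}

Put $Z_k(x)=\max_{v\in T_k}\ip x{F(v)}$. This function is convex; since
$0\in T_k$ and $F(0)=0$, it is nonnegative and, by \eqref{e.lip},
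$\lambda_k\|\Sigma\|^{1/2}$-Lipschitz. The conditional mean of a standard
Gaussian vector $\zeta$ given its signs is $\sqrt{2/\pi}\,\sign\zeta$. Hence
Jensen's inequality, the Sudakov-Fernique inequality, and \eqref{e.lip} give
\[
\E_{\rm unif}Z_k\le\sqrt{\pi/2}\;\E Z_k(\zeta)
\le C\lambda_k\,\E\max_{v\in T_k}\frac{\ip{\zeta'}{\Sigma^{1/2}v}}{\sqrt n}
\le C\lambda_k\sqrt{\operatorname{tr}\Sigma}=C\lambda_k\sqrt n .
\]
Now \eqref{e.flat} and $L\|\Sigma\|\le n$ imply
$\|Z_k\|_{L^2(\mu)}\le C\lambda_k\sqrt n$. By Markov's inequality,
$\Pr(y\notin T_0)\le2p/\eta^4$. Therefore
\[
\E g_1\sigma_K(h)\le\frac{\E Z_0(x)+\E\,Z_1(x){\bf1}_{y\notin T_0}}{\sqrt n}
\le C\eta+C\eta^{-3}\sqrt p .
\]
As $C\eta^{-3}\sqrt p\le\eta^{-7}p+C^2\eta/4$, this proves \eqref{e.rare}.
\end{pf}

Theorems~\ref{t.poly} and~\ref{t.opt} use the same algorithm with different
choices of a family $\mathcal R$ of $m\times n$ sign matrices, thought of as
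random-looking. Let $Y$ be the matrix with rows $y^1,\ldots,y^m$, and write
$z^i=(x^i,y^i)$.
\begin{quote}
{\bf Algorithm.} If $Y\in\mathcal R$ and
$\binom m2^{-1}\sum_{i<j}\psi(z^i,z^j)\le\tau$, then answer \no. Otherwise
answer \yes.
\end{quote}

\begin{lem}\label{l.main}
There are positive rational constants $\tau,\eta,\delta,\theta,d_0$ with the
following property. Let $d$ be an integer with $d_0\le d\le\theta m$ and
$dm\le n$. Let $\mathcal R$ be closed under permuting rows and negating rows,
and suppose that
\begin{itemize}
\item[{\rm(R1)}] every $Y\in\mathcal R$ has $\|Y\|\le8\sqrt n$;
\item[{\rm(R2)}] if $W$ is generic and the matrix with rows
$\sign(Wx^1),\ldots,\sign(Wx^m)$ belongs to $\mathcal R$, then at most
$\delta m$ of the points $x^i$ satisfy condition {\rm(B)} of
Lemma~\ref{l.split} for this $W$ and $d$.
\end{itemize}
Then the algorithm has error at most $e^{-cdm}+\Pr(Y\notin\mathcal R)$, where
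the probability refers to a uniformly random sign matrix.
\end{lem}

\begin{pf}{Lemma~\ref{l.main}}
Put $L=\alpha d/2$. When $L\ge1$, inequality \eqref{e.flat} shows that the
matrix $U$ of Lemma~\ref{l.split} satisfies $\E_\mu|Ux|^2\le C_2n$ for every
$L$-flat $\mu$, with an absolute constant $C_2$. Choose the constants in the
following order:
\begin{itemize}
\item $\delta$ so that $(1-5\delta)\alpha-\sqrt{5\delta C_2}\ge\alpha/2$, and
$\tau=\alpha^2/16$;
\item $\eta\le1$ so that $C_1\eta\le\tau/4$;
\item $\varepsilon\le1/2$ so that $14\varepsilon K^2\le\tau/4$;
\item $\theta\le1/256$ so that $C_1\eta^{-9}(\sqrt\theta+256\theta)\le\tau/4$;
\item $d_0$ so that $d\ge d_0$ implies $L\ge5/\varepsilon^2$ and
$Ce^{-\alpha d/2}\le\delta$, with the $C$ of Lemma~\ref{l.split}.
\end{itemize}
Note that $L\le\theta m$ and $L^2\le d^2\le\theta dm\le\theta n$. Put
$q=e^{-\varepsilon^2Lm/5}$, which is of the form $e^{-cdm}$.

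To prove (ii), suppose that the average of $\psi$ exceeds $\tau$ with
probability at least $q$. Applied to $-\psi$, Lemma~\ref{l.pin} yields an
$L$-flat distribution on $\{\pm1\}^N\times\{\pm1\}^n$ with $\E\psi\ge3\tau/4$.
But Lemma~\ref{l.trunc}(a) gives $\E\psi\le\tau/2$. So the algorithm errs with
probability at most $q+\Pr(Y\notin\mathcal R)$.

To prove (i), fix $W$, let $\mathcal B$ be the set of sequences
$(x^1,\ldots,x^m)$ on which the algorithm errs, and suppose that $\mathcal B$
has probability at least $q$. Regard $y$, and hence $\psi$, as a function of the
inputs. Lemma~\ref{l.pin} yields an $L$-flat distribution $\mu$ on $\{\pm1\}^N$
that satisfies \eqref{e.inherit} and has $\E\psi\le5\tau/4$. Taking
$\varphi=\ip vy^2$ in \eqref{e.inherit} and using (R1), we get
$\|\Sigma\|\le256n/m$, and so $L\|\Sigma\|\le256\theta n\le n$. Taking for
$\varphi$ the indicator of (B) and using (R2), we find that (B) has
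$\mu$-probability at most $4\delta$. The exceptional points of
Lemma~\ref{l.split} have $\mu$-probability at most $Ce^{L-\alpha d}\le\delta$.
Hence (A) has $\mu$-probability at least $1-5\delta$. Bounding the contribution
of the remaining points by the Cauchy-Schwarz inequality, we get
\[
\sqrt{2n}\,\|M\|_F\ge\ip MU=\E_\mu\ip y{Ux}
\ge(1-5\delta)\alpha n-\sqrt{5\delta C_2}\,n\ge\alpha n/2 .
\]
Thus $\|M\|_F^2/n\ge2\tau$, and Lemma~\ref{l.trunc}(b) gives $\E\psi\ge3\tau/2$,
a contradiction.
\end{pf}

\begin{pf}{Theorem~\ref{t.poly}}
By ignoring surplus samples, we may assume that $m\le n^{2/3}$. Put
$d=\lfloor\theta_1\sqrt m\rfloor$, where $\theta_1\le\theta$ is a positive
rational constant with $128\theta_1^2/\alpha\le\delta$. If $d<d_0$, then $m$ is
bounded and the theorem holds trivially for small $c$. Otherwise
$d_0\le d\le\theta m$ and $dm\le n$.

Let $\mathcal R$ consist of all sign matrices with $\|Y\|\le8\sqrt n$.
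Membership amounts to positive semidefiniteness of the integer matrix
$64nI-YY^T$, and the values of $\psi$ lie in $\mathbf Q(\sqrt n)$, so the
algorithm runs in polynomial time. For $Y\in\mathcal R$, we have
\[
\sum_i|\Pi y^i|^2=\|Y\Pi\|_F^2\le\|Y\|^2\operatorname{rank}\Pi\le128nd .
\]
Hence at most $128d^2/\alpha\le\delta m$ of the points satisfy (B), which
verifies (R2).

Finally, $\|Y\|$ is at most twice the maximum of $\ip u{Yv}$ over $1/4$-nets of
the two unit spheres, and these nets can be chosen with at most $9^m$ and $9^n$
points. By Hoeffding's inequality, a random sign matrix satisfies
\begin{equation}\label{e.norm}
\Pr(\|Y\|>8\sqrt n)\le9^{m+n}e^{-8n}\le e^{-n}.
\end{equation}
Lemma~\ref{l.main} now bounds the error by $e^{-cm^{3/2}}+e^{-n}$.
\end{pf}

For the next proof, say that a sign matrix has {\em sign rank\/} at most $r$ if
it equals $\sign A$ for some matrix $A$ of rank at most $r$ with no zero
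entries. As in~\cite{AFR}, we count such matrices by Warren's
theorem~\cite{War}: if $s\ge t$, then $s$ real polynomials of degree at most $k$
in $t$ variables realize at most $(4eks/t)^t$ sign patterns in $\{\pm1\}^s$.

\begin{pf}{Theorem~\ref{t.opt}}
For the upper bound, we may assume that $m\le\sqrt n$. Put $\gamma=\alpha\delta$,
$d=\lfloor\theta_2m\rfloor$, and $r=3d$, where $\theta_2\le\theta$ is a positive
rational constant, small in terms of $\gamma$. As before, we may assume that
$d\ge d_0$; then $m\ge1/\theta_2$ is large. Call $Y$ {\em unstructured\/} if
$\ip YS\le\gamma mn$ for every $S$ of sign rank at most $r$.

We claim that every family of unstructured matrices satisfies (R2). Suppose that
more than $\delta m$ of the points $x^i$ satisfy (B). Let $A$ be the matrix
whose $i$-th row is $Vx^i$ for these points and zero for the others. Then
$\operatorname{rank}A\le2d$ and $\ip Y{[A]_1}>\gamma mn$. Since $[a]_1$ is the
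mean of $\sign(a-s)$ over $s$ uniform in $[-1,1]$, there is an $s$, distinct
from all entries of $A$, such that $S=(\sign(A_{ij}-s))$ has
$\ip YS>\gamma mn$. This $S$ has sign rank at most $2d+1\le r$, which proves the
claim.

When $4^m>n$, let $\mathcal R$ consist of all unstructured $Y$ with
$\|Y\|\le8\sqrt n$. Membership is decidable by Tarski's theorem~\cite{Tar}. The
entries of an $m\times n$ matrix of rank at most $r$ are quadratic polynomials
in $2rn$ variables, and so there are at most $(4em/r)^{2rn}$ matrices of sign
rank at most $r$. For small $\theta_2$, this is at most $e^{\gamma^2mn/4}$. By
Hoeffding's inequality, a random $Y$ fails to be unstructured with probability
at most $e^{\gamma^2mn/4}e^{-\gamma^2mn/2}$.

When $4^m\le n$, let $\mathcal R$ consist of all $Y$ with $\|Y\|\le8\sqrt n$ in
which no column occurs more than $2n/2^m$ times. Membership can be tested in
polynomial time. By Chernoff's bound, a random $Y$ violates the condition on
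columns with probability at most $2^m\exp(-2^m/3)\le e^{-m^2}$. To see that each
$Y\in\mathcal R$ is unstructured, let $S$ have sign rank at most $r$. By
Warren's theorem, $S$ has at most $(4em/r)^r$ distinct columns. So the fraction
of vectors in $\{\pm1\}^m$ whose inner product with some column of $S$ is at
least $\gamma m/2$ does not exceed $(4em/r)^re^{-\gamma^2m/8}$, which is at most
$\gamma/4$ for small $\theta_2$. At most $\gamma n/2$ columns of $Y$ are such
vectors, and hence $\ip YS\le\gamma mn$.

In both cases, $\mathcal R$ is closed under permuting and negating rows, and
Lemma~\ref{l.main} together with \eqref{e.norm} bounds the error by
$Ce^{-cm^2}$. Since error is at most $1$, the factor $C$ can be replaced by $2$
after decreasing $c$.

For the lower bound, return to inputs in $\{\pm1\}^n$ and let $X$ be the
$m\times n$ matrix with rows $x^i$. Let $\Phi(x)=\sign(Gx)$, where $G$ is an
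$n\times n$ matrix of independent standard Gaussians. The matrix
$\Delta=XX^T/n-I$ has $\E\|\Delta\|_F^2=m(m-1)/n$, and so, with probability at
least $1/2$, we have $\|\Delta\|_F^2\le2m^2/n\le1/4$. Fix such an $X$. The
columns of $Y$ are the signs of $n$ independent Gaussian vectors with covariance
$I+\Delta$ in case (i), and with covariance $I$ in case (ii). The eigenvalues
$\lambda_i$ of $\Delta$ lie in $[-1/2,1/2]$, and so the relative entropy of the
first distribution of $Y$ with respect to the second is at most
\[
\frac n2\sum_i\left(\lambda_i-\ln(1+\lambda_i)\right)
\le\frac n2\|\Delta\|_F^2\le m^2 .
\]
By the Bretagnolle-Huber inequality~\cite[Lemma 2.6]{Tsy}, the two error
probabilities of any test between distributions of relative entropy $k$ sum to
at least $e^{-k}/2$. Averaging over $X$, we find that they sum to at least
$e^{-m^2}/4$. So either the error in case (ii), or the error in case (i) for
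some $\Phi$, is at least $e^{-m^2}/8$.
\end{pf}

\begin{pf}{Theorem~\ref{t.two}}
Fix a rational $\eta\le1$ with $(C_1+1)\eta\le1/12$, and answer \yes\ with
probability $1/2+\psi(z^1,z^2)/(4K^2)$, computed to within $1/(100K^2)$. In case
(ii), $g$ and $h$ are independent and symmetric, and so
$\E\psi=K\Pr(|h|>K)\le1/K\le\eta$. In case (i), the $j$-th row of $M$ has length
at least $\E|\ip{w_j}x|/|w_j|$, which is at least $1/\sqrt3$ by H\"older's
inequality and $\E\ip{w_j}x^4\le3|w_j|^4$. Since $\|\Sigma\|\le n$,
Lemma~\ref{l.trunc}(b) applies with $\mu$ uniform and $L=1$, and it gives
$\E\psi\ge1/3-C_1\eta$. The two means differ by at least $1/4$, and the theorem
follows.
\end{pf}

Unlike the algorithm of~\cite{CGY}, ours can err in case (i). With few samples
this is unavoidable. The inputs are linearly independent with probability at
least $1-2^{m-n}$, and then every choice of outputs is consistent with some
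$\Phi$. So an algorithm that never errs in case (i) errs in case (ii) with
probability at least $1-2^{m-n}$. With many samples nothing has to be given up:
once $m\ge2n+2$, one can switch to the separability test of~\cite{CGY} on all
$n$ output bits. It never errs in case (i) and, by Cover's count of separable
dichotomies~\cite{Cov}, it errs in case (ii) with probability at most $2^{-n}$.

The closest earlier results with sublinear sample size concern a single
threshold function. For Gaussian or rotation-invariant inputs, about $\sqrt n$
samples suffice to test it with constant error~\cite{BBBY,Har,DDKWZ}; see
also~\cite{KV}. For arbitrary input distributions, testing takes $\Theta(n)$
samples~\cite{CFHPS}. The $\sqrt n$-sample tests estimate the correlation of the
output with linear functions, and Gotsman and Linial~\cite{GL} showed that on
the cube this correlation is always substantial; we reproved a form of their
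bound for Theorem~\ref{t.two}. Up to normalization, the average of $gh$ is the
off-diagonal part of a classical measure of dependence between random
vectors~\cite{Esc}. Ramdas, Isenberg, Singh, and Wasserman~\cite{RISW} proved a
lower bound for detecting such dependence, and their formula becomes a constant
when both dimensions and the squared Frobenius norm of the cross-covariance are
of order $n$. The obstacle to an upper bound in our setting is that the $n$
neurons may be correlated in arbitrary ways, so that the variance of $gh$ has no
bound independent of $n$. Lemmas~\ref{l.split} and~\ref{l.trunc} remove this
obstacle.

We do not know whether polynomial time suffices for the exponent $m^2$
throughout the range $m\le\sqrt n$. The exponent $3/2$ in Theorem~\ref{t.poly}
comes from one step, where the operator norm of $Y$ rules out condition (B) only
for $d=O(\sqrt m\,)$. The same square root limits Forster's lower bound on sign
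rank~\cite{For}. We have also made no attempt to optimize the constants, which
are very small.

Finally, our theorems concern independent random inputs with all neurons in
view. They do not settle the question of~\cite{CG} about a single trajectory of
$\Phi$. For the variation proposed in~\cite{CGY}, where only $k$ of the $n$
neurons are visible, it would be interesting to determine how the least possible
error depends on $k$.

\end{document}
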